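\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A lifting approach for characterizing the outcome sets of pseudoconvex semivectorial bilevel optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
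The article determines which sets $f(X)+\R^p_+$ arise from $p$ pseudoconvex objectives without stationary points on a compact convex set $X$. For Lipschitz objectives, they are exactly the compactly generated sets satisfying a weakened convexity condition, in which improvements are discounted by a fixed factor. Exact descriptions are also given for $C^1$ and $C^{1,1}$ objectives. They show that every $C^1$ problem can be replaced by one with $14p$ variables and the same nondominated set, and every $C^{1,1}$ problem by one with $2p$ variables whose objectives are multiples of logarithms of linear fractions. We also characterize the value functions that occur in the outcome-space form of a semivectorial bilevel problem. When stationary points are present, the description of the outcome set holds outside an arbitrarily thin layer along the ideal values. The constructions replace each outcome axis by a curve in a larger space.
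\end{abstract}

\section{Introduction}

Outcome-space methods solve a problem with many variables and few objectives by working with the objective values. Thang, Hoang and Dung \cite{THD} apply this idea to bilevel problems whose lower level is a pseudoconvex vector problem. They reduce the data to two objects: the set $\Z^+=f(X)+\R^p_+$ and a value function $\varphi$ on it. Their copolyblock scheme is built on the facts that $\Z^+$ is conormal and $\varphi$ is decreasing. Both facts hold for arbitrary objectives. This leads to the question studied here: \emph{what remains of pseudoconvexity in outcome space, and exactly which sets $\Z^+$ and functions $\varphi$ can occur?}

For convex objectives the sets are the convex compactly generated ones, since one may take $f$ to be the identity. In \cite[Section 3]{THD} the set $\Z^+$ is called convex in the pseudoconvex case as well. The objectives $f(x)=(x,-e^x)$ on $[0,1]$ show that it need not be; see also \cite{Thang2020}.

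Earlier work falls into two groups. The first gives necessary conditions of a topological kind, such as Benoist's theorem on connectedness of the nondominated set \cite{Benoist}. The second gives constructions, mostly for utility sets of markets. Billera and Bixby \cite{BB} settled the case of concave utilities. For quasiconcave utilities, Weber realized all finite unions of translated orthants \cite{Weber1} and all compactly generated sets that become convex after rescaling the axes \cite{Weber2}. Rescaling was also used by Li \cite{Li} in multiobjective optimization. Kannai and Mantel \cite{KM} showed, however, that it does not always produce a convex set. We know of no earlier necessary and sufficient condition for pseudoconvex objectives.

This paper gives such conditions for objectives without stationary points. A compactly generated set $U$ comes from locally Lipschitz pseudoconvex objectives if and only if, for some $\kappa\in(0,1]$,
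\[
z+\tau\big((z'-z)_+-\kappa\,(z-z')_+\big)\in U\qquad\text{for all }z,z'\in U,\ \tau\in[0,1].
\]
For $\kappa=1$ this is convexity, and for $\kappa=0$ it would follow from conormality. We also characterize the outcome sets of $C^1$ objectives, the smoothness assumed in \cite{THD}, and of $C^{1,1}$ objectives. The three classes of sets are different. In the two smooth classes, $14p$ and $2p$ decision variables always suffice.

The necessary conditions come from error bounds for sublevel sets. They are related to the tilted convexity of single functions \cite{MR,PKQA}. Most of the work lies in the converse. Instead of rescaling an outcome axis, we map it onto a rough curve in a larger space, and take the convex hull there. The curves are Kahane's quasi-helices \cite{Kahane} and a variant of Assouad's construction \cite{Assouad}.

Section 2 states the problem. Section 3 derives the necessary conditions, and Section 4 presents the lifting scheme. The characterizations are proved in Section 5. Section 6 contains examples, and the last section concludes.

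\section{Preliminaries}

\subsection{Notations and definitions}

Inequalities, positive parts and maxima of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm, $\one=(1,\dots,1)$, $\mathbf e_i$ for the unit vectors, and $\Lambda=\{\lambda\ge0\mid\sum_i\lambda_i=1\}$. A nonempty compact set $C\subset\R^p$ \emph{generates} $U$ if $U=C+\R^p_+$. Such a set $U$ is closed and is called \emph{compactly generated}. The classes $C^{0,1}$ and $C^{1,1}$ consist of the locally Lipschitz functions and the functions with locally Lipschitz gradient. The letter $\cR$ stands for one of $C^{0,1}$, $C^1$, $C^{1,1}$.

\begin{definition}
Let $f$ be locally Lipschitz on an open convex set, with Clarke subdifferential $\partial f$. It is \emph{pseudoconvex} if $f(x')\ge f(x)$ whenever $\langle\xi,x'-x\rangle\ge0$ for some $\xi\in\partial f(x)$. A point $x$ is \emph{stationary} if $0\in\partial f(x)$.
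\end{definition}

\begin{theorem}[Aussel, 1998 \cite{Aussel}]\label{thm:aussel}
A locally Lipschitz function on an open convex set is pseudoconvex if and only if it is quasiconvex and all its stationary points are global minimizers.
\end{theorem}

\begin{theorem}[Fan, Glicksberg \& Hoffman, 1957 \cite{FGH}]\label{thm:fgh}
Let $D_1,\dots,D_p$ be real convex functions on a convex set $X$, and suppose they are never all negative at the same point. Then $\sum_i\lambda_iD_i\ge0$ on $X$ for some $\lambda\in\Lambda$.
\end{theorem}

\begin{theorem}[Kahane, 1981 \cite{Kahane}; see also \cite{Talagrand}]\label{thm:kahane}
For every $\varepsilon\in(0,1]$ there are $k=O(1/\varepsilon)$ and $\gamma:\R\to\R^k$ such that
$|s-t|\le|\gamma(s)-\gamma(t)|^2\le(1+\varepsilon)|s-t|$ for all $s,t$.
\end{theorem}

\subsection{Problem formulation}

The bilevel problem of \cite{THD} is
\begin{equation}\tag{BP}
\min\{h(x,y)\mid g(x,y)\le0,\ y\ge0,\ x\text{ is weakly efficient for }f\text{ on }X\}.
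\end{equation}
Here $f=(f_1,\dots,f_p)$. We assume that $X\subset\R^n$ and $\G=\{(x,y)\mid x\in X,\ y\ge0,\ g(x,y)\le0\}$ are nonempty, compact and convex. The functions $f_i$ and $h$ are pseudoconvex on open convex sets containing $X$ and $\G$, respectively. As with fractional objectives, they need not be defined on the whole space. Put $\Z=f(X)$, $\Z^+=\Z+\R^p_+$, $m_i=\min_Xf_i$, and
\[
\varphi(z)=\min\{h(x,y)\mid(x,y)\in\G,\ f(x)\le z\},\qquad \min\emptyset=+\infty .
\]
In \cite{THD}, Problem (BP) is treated by minimizing $\varphi$ over the weakly nondominated points of $\Z^+$ in a box. Note that
\begin{equation}\label{eq:epi}
\epi\varphi=(f,h)(\G)+\R^{p+1}_+ .
\end{equation}
The question about $\varphi$ is therefore a question about an outcome set with one more objective.

\begin{definition}
A set $U\subset\R^p$ is \emph{realizable in class $\cR$ with $n$ variables} if $U=f(X)+\R^p_+$, where $X\subset\R^n$ and $f$ are as above, and each $f_i$ is of class $\cR$ and has no stationary point in $X$.
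\end{definition}

Stationarity refers to the unconstrained function, so minimizers over $X$ need not be stationary. Stationary points are treated in Corollary \ref{cor:stationary}.

\section{The necessary conditions in outcome space}

A \emph{gauge} is a convex function $\Psi:\R\to\R$ with $\Psi(0)=0$ and $\Psi(u)<0$ for $u<0$. Every gauge is nondecreasing. We say that $\Psi$ has
\begin{itemize}
\item \emph{type $C^{0,1}$} if $\Psi(u)=\psi_\kappa(u):=\max\{u,\kappa u\}$ for some $\kappa\in(0,1]$;
\item \emph{type $C^1$} if $\Psi$ is differentiable at $0$ and $\Psi'(0)=1$;
\item \emph{type $C^{1,1}$} if $\Psi(u)=E_K(u):=(e^{Ku}-1)/K$ for some $K>0$.
\end{itemize}
Each type is preserved under finite maxima. Gauges act on vectors componentwise.

\begin{definition}
Let $U\subset\R^p$ be compactly generated.
\begin{itemize}
\item[(i)] $U$ is \emph{$\kappa$-convex} if $z+\tau\psi_\kappa(z'-z)\in U$ for all $z,z'\in U$ and $\tau\in[0,1]$.
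\item[(ii)] A \emph{$\Psi$-generator} of $U$ is a compact set $S\subset\R^p\times(0,\infty)^p$ whose projection on the first factor generates $U$, and such that every $w\notin U$ admits $\lambda\in\Lambda$ with
\begin{equation}\label{eq:support}
\sum_{i=1}^p\lambda_i\,c_i\,\Psi(z_i-w_i)\ge0\qquad\text{for all }(z,c)\in S.
\end{equation}
It is \emph{unweighted} if $c=\one$ throughout.
\end{itemize}
\end{definition}

In the unweighted case, \eqref{eq:support} extends to all $z\in U$ by monotonicity, so any compact set generating $U$ may be used. For $\Psi(u)=u$ it then says that a half-space with $w$ on its boundary contains $U$. For $\Psi=\psi_\kappa$ it says that $U$ avoids an open convex cone with apex $w$, which contains the cutting cone $w-\operatorname{int}\R^p_+$.

\begin{proposition}\label{prop:twopoint}
A $\kappa$-convex set has an unweighted $\psi_\kappa$-generator. A set with an unweighted $\psi_\kappa$-generator is $\kappa^2$-convex.
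\end{proposition}

\begin{proof}
Let $U$ be $\kappa$-convex, let $w\notin U$, and let $\bar w$ be a point of $U$ nearest to $w$. Since $\max\{\bar w,w\}\in U$, we have $\bar w\ge w$. For $z\in U$, the points $\bar w+\tau\psi_\kappa(z-\bar w)$ lie in $U$. Differentiating their squared distance from $w$ at $\tau=0$ gives $\langle\bar w-w,\psi_\kappa(z-\bar w)\rangle\ge0$. As $\psi_\kappa(z-w)\ge\psi_\kappa(z-\bar w)$, we may take $\lambda$ proportional to $\bar w-w$.

For the second claim, let $z,z'\in U$, $v=z'-z$ and $w=z+\tau\psi_{\kappa^2}(v)$. The $i$th component of
\begin{equation}\label{eq:mix}
(1-\tau)\,\psi_\kappa(z-w)+\kappa\tau\,\psi_\kappa(z'-w)
\end{equation}
is $0$ if $v_i\ge0$, and is $-\kappa^2\tau^2(1-\kappa^2)|v_i|\le 0$ if $v_i<0$. If $w\notin U$, then $w+\varepsilon\one\notin U$ for some $\varepsilon>0$. With this point in place of $w$, all components of \eqref{eq:mix} are negative. This contradicts \eqref{eq:support} for $z$ and $z'$.
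\end{proof}

The next lemma concerns a single objective.

\begin{lemma}\label{lem:distance}
Let $f$ be a pseudoconvex function of class $\cR$ on an open convex set containing $X$. Let $\min_Xf\le a\le M$, and suppose $f$ has no stationary point in $\{x\in X\mid f(x)\ge a\}$. Then there are a gauge $\Psi$ of type $\cR$, a continuous function $c:X\to(0,\infty)$ and convex functions $D_t$ such that, for $x\in X$ and $t\in[a,M]$,
\begin{equation}\label{eq:distance}
D_t(x)\le0\ \Rightarrow\ f(x)\le t,\qquad\qquad D_t(x)\le c(x)\,\Psi(f(x)-t).
\end{equation}
For $\cR=C^{0,1}$, the function $c$ can be taken constant.
\end{lemma}

\begin{proof}
The graph of $\partial f$ is closed. Hence there are $r,\mu>0$ such that the closed $r$-neighbourhood $Y$ of $X$ lies in the domain of $f$, and $|\xi|>\mu$ whenever $y\in Y$, $f(y)\ge a$ and $\xi\in\partial f(y)$. Let $L>0$ be a Lipschitz constant of $f$ on $Y$. The set $Y_t=\{y\in Y\mid f(y)\le t\}$ is compact and convex, and it meets $X$. Let $D_t$ be its signed distance function,
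\[
D_t(x)=\max_{|v|=1}\Big(\langle v,x\rangle-\max_{y\in Y_t}\langle v,y\rangle\Big).
\]
It is convex and is nonpositive exactly on $Y_t$. Moreover $D_t(x)\le|x-y|$ for $y\in Y_t$, and $D_t(x)\le-\rho$ if $Y_t$ contains the ball of radius $\rho$ about $x$. In particular $D_t\le\diam X$ on $X$. Fix $x\in X$ and put $u=f(x)-t$.

\emph{The class $C^{0,1}$.} If $u\le0$, then $D_t(x)\le-\min\{r,|u|/L\}$. If $0<u<\mu r$, let $y$ minimize $(f(y)-t)_++\mu|y-x|$ over $Y$. Then $|y-x|\le u/\mu$, so $y$ is interior to $Y$. If $f(y)>t$, the optimality condition would give $\xi\in\partial f(y)$ with $|\xi|\le\mu$. Thus $y\in Y_t$ and $D_t(x)\le u/\mu$. Since $|u|$ is bounded and $D_t(x)\le\diam X$, there is a constant $A\ge1$ with $D_t(x)\le Au$ for $u\ge0$ and $D_t(x)\le u/A$ for $u\le0$. Take $c=A$ and $\kappa=A^{-2}$.

\emph{The class $C^1$.} Put $c=c(x)=1/\max\{\mu,|\nabla f(x)|\}$. Let $\omega$ be a nondecreasing modulus of continuity of $\nabla f$ on $Y$, and set $\delta(\rho)=(2/\mu)\,\omega(2\rho/\mu)$. Choose $r_0\in(0,\mu r/2]$ with $\delta(2r_0)\le1/4$. For $\rho\le r_0$ and $|y-x|\le2c\rho$ we have
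\[
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\delta(\rho)\rho .
\]
If $0<u\le r_0$, then $c=1/|\nabla f(x)|$, and a step of length $c(1+\delta(u))u$ in the direction $-\nabla f(x)$ reaches $Y_t$. If $u\le0$ and $\rho=\min\{|u|,r_0\}$, then $Y_t$ contains the ball of radius $c(1-\delta(\rho))\rho$ about $x$. Define
\[
\Psi(u)=u+\int_0^{2|u|}\delta(\rho)\,d\rho+A\,(u-r_0/2)_+\quad(u\ge-r_0),\qquad \Psi(u)=\Psi(-r_0)\quad(u<-r_0).
\]
This is a gauge of type $C^1$, because its slope on $(-r_0,0)$ is at least $1/2$. The integral is at least $|u|\delta(|u|)$, so \eqref{eq:distance} holds for $u\le r_0$. It holds for $u>r_0$ if $A$ is large.

\emph{The class $C^{1,1}$.} Now $\omega$ can be taken linear. The gauge just constructed then satisfies $\Psi(u)\le u+A'u^2$ for $u\ge-r_0$, with some constant $A'$. Let $K\ge\max\{6A',2/r_0\}$. For $u\ge-2/K$, Taylor's formula gives $E_K(u)\ge u+Ku^2/6\ge\Psi(u)$. For $u<-2/K$, we have $\Psi(u)\le\Psi(-2/K)<-1/K<E_K(u)$. So $E_K$ can replace $\Psi$.
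\end{proof}

\begin{proposition}\label{prop:necessary}
Let the $f_i$ be of class $\cR$. Let $a\ge m$, with $a_i>m_i$ whenever $f_i$ has a stationary point in $X$. Then $U=\Z^+\cap(a+\R^p_+)$ has a $\Psi$-generator for a gauge of type $\cR$. For $\cR=C^{0,1}$ it can be taken unweighted.
\end{proposition}

\begin{proof}
Fix an upper bound $M\ge a$ of $\Z$. Stationary points are minimizers, so Lemma \ref{lem:distance} applies to each $f_i$ on $[a_i,M_i]$. It gives $c_i$, $D^i_t$ and, after taking a maximum, a common gauge $\Psi$. Put
\[
S=\{(\max\{f(x),a\},\,c(x))\mid x\in X\}.
\]
Its projection generates $U$. Let $w\notin U$. If some $w_i<a_i$, take $\lambda=\mathbf e_i$. Otherwise $w\notin\Z^+$. The set $I=\{i\mid w_i\le M_i\}$ is then nonempty, and no $x\in X$ satisfies $f_i(x)\le w_i$ for all $i\in I$. By Theorem \ref{thm:fgh} and \eqref{eq:distance}, there is $\lambda\in\Lambda$ supported on $I$ with
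\[
0\le\sum_{i\in I}\lambda_iD^i_{w_i}(x)\le\sum_{i\in I}\lambda_ic_i(x)\Psi(f_i(x)-w_i)\qquad(x\in X).
\]
As $\Psi$ is nondecreasing, \eqref{eq:support} follows. Constant weights can be absorbed into $\lambda$.
\end{proof}

\section{The lifting scheme for constructing a problem}

\subsection{Lifts of a gauge}

Inequality \eqref{eq:support} is not linear in $z$, so it is lost on passing to a convex hull. We repair this by bounding $\Psi(s-t)$ from above by an affine function of a point $\zeta(s)$ on a curve.

\begin{definition}
An \emph{$N$-dimensional lift} of $\Psi$ over a compact interval $J$ consists of a function $F$ on an open convex set $O\subset\R^N$, a continuous curve $\zeta:J\to O$, and affine functions $\ell_t$ $(t\in J)$ such that
\begin{itemize}
\item[(L1)] $F$ is locally Lipschitz and quasiconvex, and its difference quotients in the first variable are locally bounded below by a positive constant;
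\item[(L2)] $F(\zeta(s))=s$ for $s\in J$;
\item[(L3)] $\ell_t(x)\ge0$ implies $F(x)\ge t$, for $x\in O$ and $t\in J$;
\item[(L4)] $\ell_t(\zeta(s))\ge\Psi(s-t)$ for $s,t\in J$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:realize}
Let $S$ be a $\Psi$-generator of $U$, with projection $C\subset(\operatorname{int}J)^p$. Given a lift of $\Psi$ over $J$, use the variables $x=(b_i,x^i)_{i=1}^p\in(\R\times\R^N)^p$ and put
\[
X=\conv\big\{\big(c_i,\ c_i\zeta(z_i)\big)_{i=1}^p\ \big|\ (z,c)\in S\big\},\qquad f_i(x)=F(x^i/b_i).
\]
Then the $f_i$ are pseudoconvex without stationary points, and $f(X)+\R^p_+=U$.
\end{proposition}

\begin{proof}
The set $X$ is compact and lies in the open convex set where all $b_i>0$ and $x^i/b_i\in O$. The map $x\mapsto x^i/b_i$ sends segments to segments, so $f_i$ is quasiconvex. By (L1), every subgradient of $f_i$ has a positive entry in the first coordinate of $x^i$. Theorem \ref{thm:aussel} shows that $f_i$ is pseudoconvex.

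By (L2) we have $C\subset f(X)$, so it remains to prove $f(X)\subset U$. Suppose $x\in X$ and $f(x)\notin U$. As $U$ is closed, there is $w\notin U$ with $w>f(x)$. Replace each $w_i$ by the nearest point of $J$. This does not change any comparison $z_i\le w_i$ with $z\in C$, so still $w\notin U$. Quasiconvexity gives $f_i(x)<\max J$, so still $w>f(x)$.

Take $\lambda$ from \eqref{eq:support}. The function $\sum_i\lambda_ib_i\,\ell_{w_i}(x^i/b_i)$ is linear in $x$. By (L4) it is nonnegative at the points spanning $X$, and hence on $X$. Thus $\ell_{w_i}(x^i/b_i)\ge0$ for some $i$. Now (L3) gives $f_i(x)\ge w_i$, a contradiction.
\end{proof}

\subsection{Determining the objective function}

The squared distance $|\gamma(s)-\gamma(t)|^2$ is an affine function of $(\gamma(s),|\gamma(s)|^2)$. The following lemma turns this familiar fact into a lift. In its last assertion, the curve need not be differentiable anywhere.

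\begin{lemma}\label{lem:objective}
Let $P:\R\to\R$ be Lipschitz with constant $q<1$, and let $P(0)=0$. Let $\gamma:J\to\R^k$ satisfy $|\gamma(s)-\gamma(t)|^2<P(t-s)$ for $s\ne t$. For $(x_0,v)\in\R\times\R^k$ put
\[
\zeta(s)=\big(s+|\gamma(s)|^2,\ \gamma(s)\big),\qquad \ell_t(x_0,v)=x_0-t-2\langle v,\gamma(t)\rangle+|\gamma(t)|^2,
\]
so that
\begin{equation}\label{eq:kernel}
\ell_t(\zeta(s))=s-t+|\gamma(s)-\gamma(t)|^2.
\end{equation}
Then some $F:\R^{k+1}\to\R$ satisfies {\rm(L1)--(L3)}. If $P\in C^1$, one can take $F\in C^1$.
\end{lemma}

\begin{proof}
On $\R^k\times\R$ define
\begin{equation}\label{eq:G0}
G_0(v,t)=\max_{s\in J}\big\{|\gamma(s)|^2-2\langle v,\gamma(s)\rangle-P(t-s)\big\}.
\end{equation}
At a point of $T=\{(\gamma(t),t)\mid t\in J\}$, the maximum is attained only at $s=t$ and equals $-|\gamma(t)|^2$. Call a function $G$ \emph{admissible} if $G\ge G_0$ with equality on $T$, and $G$ is Lipschitz, convex in $v$, and has Lipschitz constant less than $1$ in $t$. The function $G_0$ is admissible.

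For admissible $G$, let $F(x_0,v)$ be the unique solution $t$ of $t-G(v,t)=x_0$. Then $F$ is Lipschitz, and its difference quotients in $x_0$ are at least $1/2$. Its sublevel sets $\{x_0+G(v,t)\le t\}$ are convex. This proves (L1), and the equality $G=G_0$ on $T$ gives (L2). Taking $s=t$ in \eqref{eq:G0} gives $x_0-t+G(v,t)\ge\ell_t(x_0,v)$, which implies (L3).

Now let $P\in C^1$. By the implicit function theorem, it suffices to find an admissible $G\in C^1$. We use a countable version of the regularized maximum from \cite[Chapter I, \S5]{Demailly}. Let $\pi(t)$ be the point of $J$ nearest to $t$, and put
\[
d(v,t)=|v-\gamma(\pi(t))|+|t-\pi(t)|.
\]
This function is uniformly continuous, convex in $v$, and zero exactly on $T$. For $j\ge1$, make the following choices in order:
\begin{itemize}
\item a mollification $d_j$ of $d$ with $|d_j-d|\le1/j$, which is Lipschitz since $d$ is uniformly continuous;
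\item a number $\varepsilon_j\in(0,1/j]$ with $\varepsilon_j\operatorname{Lip}(d_j)\le(1-q)/(2j)$;
\item a mollification $G_j$ of $G_0$, of radius at most $1/j$, with $|G_j-G_0|\le\varepsilon_j/j$.
\end{itemize}
Let $\chi_1,\chi_2,\dots$ be independent random variables with a smooth density supported in $[0,1]$. Put
\[
H_j=G_j+\varepsilon_j\Big(d_j+\frac{\chi_j-4}{j}\Big),\qquad G=\mathbb E\,\sup_{j\ge1}H_j .
\]
For all values of the $\chi_j$,
\begin{equation}\label{eq:sandwich}
\varepsilon_j(d-6/j)\le H_j-G_0\le\varepsilon_j(d-1/j).
\end{equation}
Thus $H_j\to G_0$ locally uniformly, and $\sup_jH_j\ge G_0$ with equality on $T$. The $H_j$ are uniformly Lipschitz, convex in $v$, and $\frac{1+q}{2}$-Lipschitz in $t$. So $G$ is admissible.

Consider a point outside $T$. By \eqref{eq:sandwich}, on a neighbourhood of it one of the $H_j$ exceeds $G_0$ by a fixed positive amount. Only a fixed finite set of indices can then contribute to the supremum. On this neighbourhood, $G$ is a mollified maximum function composed with finitely many smooth functions, so it is smooth.

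Finally consider a point $(\gamma(t_0),t_0)\in T$. Let $L$ be the linear function with gradient $(-2\gamma(t_0),-P'(0))$, and let $\eta>0$. Near this point, the maximum in \eqref{eq:G0} is attained only for $s$ near $t_0$. Hence $G_0-L$ is $\eta$-Lipschitz on a ball about the point. On the ball of half the radius, $H_j-L$ is $2\eta$-Lipschitz for all $j$ beyond some $j_0$. On a still smaller ball we have $d<1/j_0$, and by \eqref{eq:sandwich} the indices $j\le j_0$ can be omitted from the supremum. There $G-L$ is $2\eta$-Lipschitz. Since $\eta$ was arbitrary, $G$ is differentiable at every point of $T$, and $\nabla G$ is continuous at these points.
\end{proof}

\subsection{Determining the curve}

For the class $C^1$ we need a curve whose squared increments are $o(|s-t|)$ but exceed a prescribed function of that order. As in \cite{Assouad}, the scales are distributed cyclically among a few coordinates.

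\begin{lemma}\label{lem:curve}
There is an absolute constant $\varepsilon_0\in(0,1]$ with the following property. Let $J$ be a compact interval, and let $\omega:(0,\infty)\to[0,\varepsilon_0]$ be nondecreasing with $\omega(0+)=0$. Then there are $\gamma:J\to\R^{12}$ and $P\in C^1(\R)$, with $P(0)=0$ and $|P'|\le1/2$, such that
\[
\omega(|s-t|)\,|s-t|\le|\gamma(s)-\gamma(t)|^2<P(t-s)\qquad(s\ne t).
\]
\end{lemma}

\begin{proof}
Let $r_j=2^{-j}|J|$ for $j\ge0$. Put $\omega_0=\varepsilon_0$ and $\omega_j=\max\{\omega(4r_j),2^{-1/9}\omega_{j-1}\}$. This sequence is positive, nonincreasing, and tends to $0$. The numbers $a_j=4\sqrt{\omega_jr_j}$ satisfy $2^{-5/9}\le a_{j+1}/a_j\le2^{-1/2}$. Therefore
\begin{equation}\label{eq:ratios}
a_{j+6}\le\frac{a_j}{8},\qquad \frac{a_j}{r_j}\le\frac16\cdot\frac{a_{j+6}}{r_{j+6}}.
\end{equation}
Define $\gamma=(\gamma_0,\dots,\gamma_5):J\to\mathbb C^6=\R^{12}$ by
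\[
\gamma_l(s)=\sum_{j\equiv l\ (\mathrm{mod}\ 6)}a_j\exp(\mathrm i s/r_j).
\]
Given $s\ne t$, choose $j$ with $2r_j\le|s-t|<4r_j$. The increment of the $j$th term has modulus at least $2a_j\sin1>1.68\,a_j$. The increment of the $i$th term has modulus at most $\min\{2a_i,\,4r_ja_i/r_i\}$. By \eqref{eq:ratios}, the other terms in the same coordinate contribute at most $(2/7+4/5)a_j<1.09\,a_j$. Hence
\[
|\gamma(s)-\gamma(t)|^2\ge a_j^2/4=4\omega_jr_j\ge\omega(|s-t|)\,|s-t|.
\]
Summing the same geometric bounds over all terms gives $|\gamma(s)-\gamma(t)|^2<A\omega_jr_j$, where $A\ge1$ is an absolute constant that does not depend on $\varepsilon_0$.

Let $\tilde\omega:[0,\infty)\to[0,\varepsilon_0]$ be continuous and nondecreasing, with $\tilde\omega(r_j)=\omega_j$ for all $j$. Then $\tilde\omega(0)=0$, so $P(u)=A\int_0^{|u|}\tilde\omega$ is of class $C^1$. Also $P(t-s)\ge A\omega_jr_j$. It remains to take $\varepsilon_0=1/(2A)$.
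\end{proof}

\begin{proposition}\label{prop:lifts}
Over every compact interval, a gauge of type $\cR$ has a lift with $F$ of class $\cR$. One can take $N=O(1/\kappa)$ for $\psi_\kappa$, $N=13$ for gauges of type $C^1$, and $N=1$ for $E_K$.
\end{proposition}

\begin{proof}
\emph{Type $C^{0,1}$.} With $\theta=(1-\kappa)/(1+\kappa)$ we have $\psi_\kappa(u)=\frac{1+\kappa}{2}(u+\theta|u|)$. Theorem \ref{thm:kahane} with $\varepsilon=\kappa$ gives, after scaling, a curve with
\[
\theta|s-t|\le|\gamma(s)-\gamma(t)|^2\le(1-\kappa)|s-t|.
\]
Apply Lemma \ref{lem:objective} with $P(u)=(1-\kappa/2)|u|$, and multiply $\ell_t$ by $(1+\kappa)/2$. Then \eqref{eq:kernel} gives (L4).

\emph{Type $C^{1,1}$.} Take $O=(0,\infty)$, $F(x)=K^{-1}\log x$, $\zeta(s)=e^{Ks}$ and $\ell_t(x)=(e^{-Kt}x-1)/K$.

\emph{Type $C^1$.} An exponential rescaling will handle large increments, and the curve of Lemma \ref{lem:curve} will handle small ones. By translation, assume $J=[0,R]$. Put
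\[
\delta(\rho)=\sup_{0<|u|\le\rho}\frac{\Psi(u)-u}{|u|}.
\]
This function is finite, nonnegative and nondecreasing, and $\delta(0+)=0$. Choose $K$ so large that $3\delta(2/K)\le\varepsilon_0$ and $\delta(u)\le Ku/2$ on $[2/K,R]$. The latter is possible because $\delta\le1$ near $0$ and $\delta$ is bounded on $(0,R]$.

For $2/K\le u\le R$ we get $\Psi(u)\le u+Ku^2/2\le E_K(u)$. For $u\le-2/K$ we get $\Psi(u)\le\Psi(-2/K)<-1/K<E_K(u)$. For $|u|\le2/K$ we have $u\le E_K(u)$ and $|u|\le3|E_K(u)|$. With $\omega(\rho)=3\delta(\min\{\rho,2/K\})$, it follows that
\begin{equation}\label{eq:major}
\Psi(u)\le E_K(u)+\omega(|u|)\,|E_K(u)|\qquad(0<|u|\le R).
\end{equation}
Let $\sigma(s)=E_K(s)$ for $s\ge0$ and $\sigma(s)=s$ for $s<0$. This is a $C^1$ diffeomorphism with $\sigma'\ge1$. Lemmas \ref{lem:curve} and \ref{lem:objective}, applied on $\sigma(J)$, give $F\in C^1(\R^{13})$, $\zeta$ and $\ell_t$. The triple
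\[
\sigma^{-1}\circ F,\qquad\zeta\circ\sigma,\qquad e^{-Kt}\ell_{\sigma(t)}
\]
satisfies (L1)--(L3) over $J$. For distinct $s,t\in J$, put $\Delta=\sigma(s)-\sigma(t)=e^{Kt}E_K(s-t)$. Since $|\Delta|\ge|s-t|$, relations \eqref{eq:kernel} and \eqref{eq:major} give
\[
e^{-Kt}\ell_{\sigma(t)}(\zeta(\sigma(s)))\ge e^{-Kt}\big(\Delta+\omega(|\Delta|)|\Delta|\big)\ge\Psi(s-t).
\]
For $s=t$, both sides of (L4) vanish.
\end{proof}

\section{The characterization of outcome sets and value functions}

\begin{theorem}\label{thm:main}
A compactly generated set $U\subset\R^p$ is realizable in class $\cR$ if and only if it has a $\Psi$-generator for some gauge $\Psi$ of type $\cR$. Moreover:
\begin{itemize}
\item[(i)] $U$ is realizable in class $C^{0,1}$ if and only if it is $\kappa$-convex for some $\kappa\in(0,1]$. In that case $O(p/\kappa)$ variables suffice.
\item[(ii)] If $U$ is realizable in class $C^1$, it is realizable in that class with $14p$ variables.
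\item[(iii)] $U$ is realizable in class $C^{1,1}$ if and only if there are $K>0$ and a compact convex set $X\subset(0,\infty)^{2p}$ with
\[
U=\Big\{\Big(\frac1K\log\frac{x_1}{b_1},\dots,\frac1K\log\frac{x_p}{b_p}\Big)\ \Big|\ (b,x)\in X\Big\}+\R^p_+ .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in the first assertion is Proposition \ref{prop:necessary} with $a=m$. Sufficiency follows from Propositions \ref{prop:realize} and \ref{prop:lifts}, which use $p(N+1)$ variables. This also proves (ii). In class $C^{0,1}$, Proposition \ref{prop:necessary} gives an unweighted generator, so (i) follows from Proposition \ref{prop:twopoint}. The lift of $E_K$ gives the formula in (iii). Conversely, the objectives in that formula are analytic and quasiconvex, and have no stationary points.
\end{proof}

Linear growth of the number of variables in $p$ is unavoidable. Indeed, the nondominated set of $\Lambda+\R^p_+$ has dimension $p-1$, and Lipschitz maps do not increase Hausdorff dimension.

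\begin{corollary}\label{cor:stationary}
Let the $f_i$ be pseudoconvex of class $\cR$, possibly with stationary points. For every $\varepsilon>0$, the set $\Z^+\cap(m+\varepsilon\one+\R^p_+)$ is realizable in class $\cR$. In particular, it is $\kappa$-convex for some $\kappa>0$.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:necessary} and Theorem \ref{thm:main}.
\end{proof}

We now return to Problem (BP). Call a pair $(U,\varphi)$ \emph{realizable in class $\cR$} if it consists of the set $\Z^+$ and the value function of a problem whose objectives $f_i$ and $h$ are of class $\cR$ and have no stationary points in $X$ and $\G$, respectively.

\begin{theorem}\label{thm:bilevel}
Let $U\subset\R^p$ and $\varphi:\R^p\to\R\cup\{+\infty\}$, with $U$ and $\epi\varphi$ compactly generated. The following are equivalent.
\begin{itemize}
\item[(a)] The pair $(U,\varphi)$ is realizable in class $\cR$.
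\item[(b)] For some gauge $\Psi$ of type $\cR$, there are $\Psi$-generators $S$ of $U$ and $S'$ of $\epi\varphi$ such that deleting $z_{p+1}$ and $c_{p+1}$ maps $S'$ into $S$.
\end{itemize}
For $\cR=C^{0,1}$ they are also equivalent to:
\begin{itemize}
\item[(c)] $\dom\varphi\subset U$, and both $U$ and $\epi\varphi$ are $\kappa$-convex for some $\kappa\in(0,1]$.
\end{itemize}
In the classes $C^{0,1}$, $C^1$ and $C^{1,1}$, a total of $O(p/\kappa)$, $14(p+1)$ and $2(p+1)$ variables suffices, respectively.
\end{theorem}

\begin{proof}
Assume (a). Apply Lemma \ref{lem:distance} to each $f_i$ on $X$ and to $h$ on $\G$, over their whole ranges, and take a common gauge. Put
\[
S=\{(f(x),c(x))\mid x\in X\},\qquad
S'=\big\{\big((f(x),h(x,y)),\,(c(x),c_{p+1}(x,y))\big)\ \big|\ (x,y)\in\G\big\}.
\]
The functions $D^i_t$ for $i\le p$ are also convex on $\G$, and \eqref{eq:distance} holds there. By \eqref{eq:epi}, the proof of Proposition \ref{prop:necessary} shows that both sets are $\Psi$-generators. This gives (b).

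Assume (b). Apply Proposition \ref{prop:realize} to $S$ and to $S'$, with the same lift over a large interval. We obtain compact convex sets $X$ and $\G$. Call the last block of variables $y$ and the last objective $h$. Since $S'$ maps into $S$, we have $x\in X$ for all $(x,y)\in\G$. After translating $y$, we may assume $y\ge0$ on $\G$. The squared distances to $X$ and $\G$ are convex $C^1$ functions, and we use them as constraints. Then $\Z^+=U$, and by \eqref{eq:epi} the value function is $\varphi$.

In class $C^{0,1}$, (a) implies (c) by Theorem \ref{thm:main} and \eqref{eq:epi}. Assume (c). Choose a compact set generating $\epi\varphi$, and a compact set generating $U$ that contains its projection. With unit weights they satisfy (b), by Proposition \ref{prop:twopoint}.
\end{proof}

\section{Examples}

\begin{example}[Arbitrary fronts with bounded trade-offs]\label{ex:tradeoff}
Let $\Theta:\R^p\to\R$ satisfy $\Theta(0)<0$, and let its difference quotients in each variable lie in $[\kappa,1]$. The set $U=\{z\ge0\mid\Theta(z)\ge0\}$ is generated by its nondominated set $C=\{z\ge0\mid\Theta(z)=0\}$. Changing one coordinate at a time gives
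\[
\Theta(z)-\Theta(w)\le\sum_i\psi_\kappa(z_i-w_i).
\]
Thus $C\times\{\one\}$ is a $\psi_\kappa$-generator: take $\lambda=\mathbf e_i$ if some $w_i<0$, and $\lambda=\one/p$ otherwise. Hence $U$ is realizable in class $C^{0,1}$.

On this front, the value function can be \emph{any} lower semicontinuous function $\varphi_0:C\to[0,1]$. Realize $U$ with the lift of $\psi_{\kappa/2}$ from Proposition \ref{prop:lifts}, omitting the variables $b_i=1$. Put $h(x,y)=y$ and
\[
\G=\conv\{(\zeta(z_1),\dots,\zeta(z_p),y)\mid z\in C,\ \varphi_0(z)\le y\le1\}.
\]
Let $w\in C$ and $(x,y)\in\G$ with $f(x)\le w$. By (L3) and the continuity of $\ell_t$ in $t$, we have $\sum_i\ell_{w_i}(x^i)\le0$. For $z\in C\setminus\{w\}$, the vector $z-w$ has a negative component, so
\[
\sum_i\ell_{w_i}(\zeta(z_i))\ge\sum_i\psi_{\kappa/2}(z_i-w_i)>\sum_i\psi_\kappa(z_i-w_i)\ge0 .
\]
For $z=w$ the left side is zero. Only $z=w$ can therefore occur in a convex combination representing $(x,y)$. This proves $\varphi(w)=\varphi_0(w)$.
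\end{example}

\begin{example}[Rescaling the axes is not enough]
In Example \ref{ex:tradeoff}, take $p=3$ and
\[
\Theta(z)=\max\{z_1+z_2/2,\ z_1/2+z_2\}+z_3-3 .
\]
Suppose continuous strictly increasing rescalings $\sigma_i$ of the axes make $U$ convex. At $w=(t,t,3-3t/2)$, $0<t<2$, there is then $\lambda\in\Lambda$ with $\sum_i\lambda_i(\sigma_i(z_i)-\sigma_i(w_i))\ge0$ on $U$. Raising any one coordinate of $w$ allows both others to be lowered, so $\lambda>0$.

Put $\Pi(s,t)=(\sigma_1(t)-\sigma_1(s))(\sigma_2(t)-\sigma_2(s))$. For $0<\rho\le t/2$, the points $w+(\rho,-2\rho,0)$ and $w+(-2\rho,\rho,0)$ lie in $U$. Multiplying the two resulting inequalities gives $\Pi(t,t+\rho)\ge\Pi(t-2\rho,t)$. For $t_k=1-2^{-k}$ we obtain $\Pi(t_k,t_{k+1})\ge\Pi(0,1/2)>0$ for all $k$, which contradicts continuity. This realizable set is therefore outside the class treated in \cite{Weber2}, as are the examples of \cite{KM}.
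\end{example}

\begin{example}[The three classes are different]
Let $\beta$ be a smooth function supported in $(1,3)$, with $\beta(2)=1/4$ and $|\beta'|\le1/2$. For $\varepsilon_k\in(0,1]$ put
\[
\theta(x)=x+\sum_{k\ge1}\varepsilon_k4^{-k}\beta(4^kx),\qquad f(x)=(x,-\theta(x)),\qquad X=[0,1].
\]
The slopes of $\theta$ lie in $[1/2,3/2]$. So $\Z^+$ is realizable in class $C^{0,1}$, and in class $C^1$ if $\varepsilon_k\to0$.

Suppose $\Z^+$ has a $\Psi$-generator with $\Psi'(0)=1$. Each $f(x)$ is nondominated, so it occurs in the generator with some weight $c(x)$. Passing to a limit from outside $\Z^+$, we find $\lambda(x)\in\Lambda$ for which \eqref{eq:support} holds with $w=f(x)$. For $0<x<1$, testing with points that approach $x$ from either side bounds $\lambda_1/\lambda_2$ between fixed positive constants. Thus $A=\log(\lambda_1/\lambda_2)$ and $B=\log(c_1/c_2)$ are bounded on $(0,1)$.

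Let $0<x_1<x_2<x_3<x_4\le r<1$, and let $Q_{ij}$ be the logarithm of the difference quotient of $\theta$ between $x_i$ and $x_j$. Applying \eqref{eq:support} at both points gives, for $i<j$,
\[
A(x_j)+B(x_i)-\eta(r)\le Q_{ij}\le A(x_i)+B(x_j)+\eta(r).
\]
Here $\eta(r)\to0$ as $r\to0$, and $\eta(r)=O(r)$ if $\Psi=E_K$. Consequently
\[
Q_{12}+Q_{34}-Q_{13}-Q_{24}\le(B-A)(x_4)-(B-A)(x_1)+4\eta(r).
\]
For $x_i=i\,4^{-k}$, the left side is $\log(1+\varepsilon_k/4)-\log(1-\varepsilon_k/8)\ge\varepsilon_k/8$. On summing over $j\le k\le j^2$, with $j\ge2$, the terms involving $B-A$ telescope. Hence
\[
\sum_{k=j}^{j^2}\Big(\frac{\varepsilon_k}{8}-4\eta(4^{1-j})\Big)\le2\sup|B-A|.
\]
Let $j\to\infty$. For $\varepsilon_k=1$ this inequality fails, so $\Z^+$ is not realizable in class $C^1$ with any number of variables. For $\varepsilon_k=1/k$ it fails when $\eta(r)=O(r)$, so $\Z^+$ is realizable in class $C^1$ but not in class $C^{1,1}$.
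\end{example}

\begin{example}[The layer in Corollary \ref{cor:stationary} is needed]
On $X=[0,1]$ take the $C^1$ pseudoconvex functions
\[
f_1(x)=\int_0^x\big(t^3+t\sin^2(1/t)\big)\,dt,\qquad f_2(x)=-x .
\]
The point $0$ is stationary for $f_1$. If $\Z^+$ were $\kappa$-convex, the choice $z=f(x)$, $z'=f(0)$ would give $f_1((1-\tau)x)\le(1-\kappa\tau)f_1(x)$, and so $xf_1'(x)\ge\kappa f_1(x)$. This fails at $x=1/(k\pi)$ for large $k$, where $xf_1'(x)=x^4$ and $f_1(x)\sim x^2/4$.
\end{example}

\section{Conclusion}

For pseudoconvex objectives without stationary points, we have described exactly the outcome sets and value functions in three smoothness classes. In the Lipschitz class, $\kappa$-convexity is the only restriction that pseudoconvexity places on a compactly generated outcome set. In the smooth classes, the outcome-space problem of \cite{THD} can always be reproduced with a number of variables linear in $p$. Two questions remain open. We have not described the possible behaviour of $\Z^+$ at the ideal value of an objective with a stationary point. We also do not know whether the number of variables in the Lipschitz class can be bounded independently of $\kappa$.

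\end{document}
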